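\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tail}{\bar\Phi}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\Top}{top}

\title{Competing with Ensembles:\\ The Limits of Low-Regret Active Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how well an active learner that trains one model per round can compete with greedy selection by an ensemble of $m$ models. The sleeping-experts regret of Baykal et al.\ compares the learner with points left in the learner's pool. We compare it with an ensemble that is actually run, on a pool of its own. In our model, informativeness scores are noisy and do not depend on the labeled set. Their means lie in $[0,1]$ and drift by $D$ over $T$ rounds, where $1\ll D\le T^{1-\Omega(1)}$. The pool is much larger than the label budget, and at most $T^{O(1)}$ times the batch size. Under arbitrary bounded noise, every algorithm with sublinear adaptive regret has an instance on which it collects $o(1)$ informativeness per label while a two-model ensemble collects $1-o(1)$. The smallest worst-case gap that any algorithm can achieve tends to $1/e$ per label. Under independent Gaussian noise of known, fixed variance, the smallest gap has a threshold at $m^*\asymp(T/D)^{2/3}/\log T$. It tends to $0$ when $\log T\ll m\ll m^*$, and to $1/e$ when $m\gg m^*$. Above the threshold, an ensemble is as hard to compete with as a selector that knows the whole future.
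\end{abstract}

\section{Introduction}

Ensembles are among the most effective tools for choosing which data to label~\cite{beluch}. Averaging over independently trained networks removes much of the training noise from an informativeness score. The cost is that every network must be retrained after every batch of labels, so it is natural to look for the same benefit from one network per round.

Baykal, Liebenwein, Gal, Feldman and Rus~\cite{baykal} treat each unlabeled point as a sleeping expert, and give an algorithm, \textsc{AdaProd}$^+$, with small adaptive and dynamic regret. They read this guarantee as competitiveness with an infinite ensemble. However, their regret counts a comparator's point only while the \emph{learner} has not yet labeled it. An ensemble that is actually run labels different points, and so has different points to choose from later.

In this paper, we determine how far the guarantee can be extended to that comparison. We call the difference in expected informativeness per label the \emph{shortfall}. Throughout, score distributions are fixed in advance. For large pools, and drift that grows but is polynomially smaller than $T$ (the precise regime is in Corollary~\ref{cor:main}), we:
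\begin{enumerate}
\item Construct bounded-noise instances on which any algorithm with sublinear adaptive regret has shortfall $1-o(1)$, the largest possible, against any given ensemble of two or more models,
\item Show that the optimal worst-case shortfall tends to $1/e$, both for these ensembles under bounded noise and for ensembles with $m\gg m^*$ under independent Gaussian noise of known variance $\sigma^2$, where $m^*=(\sigma T/D)^{2/3}/\log T$,
\item Give an algorithm with vanishing shortfall under the same Gaussian noise when $\sigma^2\log T\ll m\ll m^*$, which locates the threshold including its logarithmic factor.
\end{enumerate}

\section{Background \& Problem Formulation}

There are $n$ points and $T$ rounds, and $b$ points are labeled per round. We always assume $n\ge3bT$. An \emph{instance} is a sequence of distributions $\nu_1,\dots,\nu_T$ on $\mathbb R^n$ with means $\mu_t\in[0,1]^n$. Training a model in round $t$ returns an independent draw from $\nu_t$, which scores all $n$ points. The \emph{drift} of the instance is $\sum_{t\ge2}\|\mu_t-\mu_{t-1}\|_\infty$. For $D\ge1$ we consider two classes of instances with drift at most $D$:
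\begin{itemize}
\item $\BB(D)$, in which each $\nu_t$ is supported on $[0,1]^n$;
\item $\NN(\sigma,D)$, in which $\nu_t=N(\mu_t,\sigma^2I)$ and $0<\sigma\le1$.
\end{itemize}
The first class is the setting of~\cite{baykal}, restricted to scores that do not depend on the labeled set. Lower bounds for it therefore hold in that setting too.

\paragraph{Notation} For $x\in\mathbb R^n$ we write $x(S)=\sum_{i\in S}x_i$. The set $\Top(x,P)$ consists of the $b$ points of $P$ with the largest $x_i$, with ties broken by index. Logarithms are natural, $O(\cdot)$ hides absolute constants, and $f\ll g$ means $f/g\to0$. We set
\[
\Gamma=\Big(\frac{\sigma T}{D}\Big)^{2/3},\qquad
\eps=\frac{\sigma}{\sqrt\Gamma}=\frac{\Gamma D}{T},\qquad
\lambda=\sqrt{2\log(2n/b)},\qquad s=\frac{\sigma}{\sqrt m},
\]
with $\sigma=1/2$ for the class $\BB(D)$.

\subsection{The Learner and Its Regret}

In round $t$ the learner draws one vector $g_t\sim\nu_t$ and labels a set $J_t$ of $b$ unlabeled points. Its gain is $G=\E\sum_t\mu_t(J_t)$. It may know $n,b,T,m,\sigma$ and $D$. Our lower bounds let it see $g_t$ before it chooses $J_t$, whereas our algorithms use only $g_1,\dots,g_{t-1}$.

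Let $\mathcal I_{t,i}$ indicate that the learner has not labeled $i$ before round $t$. The \emph{adaptive regret} is
\[
\RR=\max_{i\in[n]}\ \max_{I}\ \sum_{t\in I}\big(g_{t,i}-g_t(J_t)/b\big)\,\mathcal I_{t,i},
\]
where $I$ ranges over time intervals, including the empty one. For $b=1$, Lemma~1 of~\cite{baykal} bounds the same quantity for \textsc{AdaProd}$^+$ by $O(\sqrt{T\log n}+\log n)$, with $g_t(J_t)$ replaced by its average under the sampling distribution. By Doob's inequality, that replacement changes $\E\RR$ by $O(\sqrt T)$.

\subsection{The Ensemble as a Benchmark}

The \emph{$m$-ensemble} starts from the pool $P_1=[n]$. In round $t$ it averages $m$ fresh draws from $\nu_t$ into a vector $X_t$, labels $S_t=\Top(X_t,P_t)$, and sets $P_{t+1}=P_t\setminus S_t$. For $m=\infty$ we put $X_t=\mu_t$. Its gain is $G_m=\E\sum_t\mu_t(S_t)$.

The learner's \emph{shortfall} is $(G_m-G)/(bT)$, which is at most $1$. For a class $\mathcal C$ we study
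\[
\Delta_m(\mathcal C)=\inf_{\text{learners}}\ \sup_{\text{instances in }\mathcal C}\ \frac{G_m-G}{bT}.
\]
The instance with all means zero shows that $\Delta_m\ge0$ for both of our classes. Finally, $\OPT\ge G_m$ is the maximum of $\sum_t\mu_t(O_t)$ over pairwise disjoint $b$-sets $O_1,\dots,O_T$.

\section{Method}

We use two algorithms, one for each side of the threshold. Both generate pairwise disjoint \emph{proposals} $K_1,\dots,K_T$ of size at most $b$, which Sec.~\ref{sec:pad} turns into batches.

\subsection{Background}

Regret guarantees for sleeping, dying and drifting experts~\cite{baykal,luo,dying,wei} give the comparator the same available actions as the learner. The shortfall is instead a policy regret in the sense of~\cite{arora}, where the only memory is the pool. To our knowledge, its dependence on the ensemble size has not been studied.

Competing with $\OPT$ is edge-weighted online bipartite matching without free disposal. The triangular instance and the \textsc{Ranking} algorithm of Karp, Vazirani and Vazirani~\cite{kvv} are the source of the constant $1/e$, and Ma and Simchi-Levi~\cite{ma} give tight weight-dependent ratios. Those lower bounds concern a benchmark that knows the future. The work in our lower bounds is to make a myopic, noisy ensemble follow an almost optimal schedule that stays hidden from the learner.

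We also use several established ideas: windowed estimation under a drift budget~\cite{besbes,wei}, reuse of earlier models as an ensemble~\cite{snapshot}, monotonicity of greedy matching in the available set~\cite{eden,aamand}, and anti-concentration of Gaussian maxima~\cite{cck}. We prove the versions that we need.

\subsection{\textsc{Shadow}}

Assume $\Gamma\ge1$ and let $w=\lceil\Gamma\rceil$. We estimate the means by
\[
\hat\mu_t=\frac1w\sum_{u=t-w}^{t-1}g_u\quad\text{for }t>w,\qquad \hat\mu_t=0\quad\text{for }t\le w.
\]
\textsc{Shadow} (Alg.~\ref{alg:shadow}) simulates the ensemble by adding fresh noise of the right size to this estimate.

\begin{algorithm}[h]
\caption{\textsc{Shadow}$(\delta)$}\label{alg:shadow}
\begin{algorithmic}[1]
\STATE $Q_1\gets[n]$
\FOR{$t\in[T]$}
\STATE Draw $\zeta_t\sim N(0,I)$ and set $Y_t\gets\hat\mu_t+s\zeta_t$
\STATE With probability $\delta$ set $K_t\gets\emptyset$ (a \emph{skip}); otherwise set $K_t\gets\Top(Y_t,Q_t)$
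\STATE Propose $K_t$ and set $Q_{t+1}\gets Q_t\setminus K_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The skips are there to stop errors from propagating. Suppose that the simulation uses up a point that the ensemble keeps. When the ensemble later labels that point, the simulation takes a substitute, which the ensemble may want later still. One error can thus be paid for many times. A skip takes no substitute, so each such chain ends after about $1/\delta$ links.

\subsection{\textsc{Priced}}

\textsc{Priced} gives each point an independent price $\pi_i$ with density $1/p$ on $[1/e,1]$. Let $v_t$ be $\hat\mu_t$ clipped to $[0,1]$. In round $t$, $b$ buyers arrive one after another. Each proposes the not yet proposed point that maximizes $v_{t,i}-\pi_i$, provided that this value is positive. This is the pricing form of \textsc{Ranking}~\cite{devanur,eden}, with prices subtracted from weights as in~\cite{ma}.

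\subsection{From Proposals to Labels}\label{sec:pad}

The learner must label exactly $b$ points. It labels those points of $K_t$ that are still unlabeled, and fills the rest of the batch by drawing unlabeled points uniformly at random, one at a time. These draws have no effect on later proposals.

\section{Analysis}

We state the results here. Sec.~\ref{sec:hard} describes the hard instances, and Appendix~\ref{app:proofs} contains all proofs. Every statement allows an arbitrary batch size.

\subsection{Low Regret}

Our first result shows that low regret rules out a nontrivial worst-case guarantee against an ensemble.

\begin{theorem}[Low Regret Forces a Large Shortfall]\label{thm:conveyor}
For every integer $L\ge2$, the following holds for all $T$ large enough in terms of $L$. Suppose that a learner has $\E\RR\le R$ on every instance in $\BB(L^2+2)$. Then for each $m\in\{2,3,\dots,\infty\}$, some instance in this class has
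\[
\frac{G_m-G}{bT}\ \ge\ 1-\frac8L-\frac{3L^5R}{T}.
\]
\end{theorem}

By the bound of~\cite{baykal} quoted above, this applies to \textsc{AdaProd}$^+$ with $R=o(T)$ whenever $b=1$ and $\log n=o(T)$.

\subsection{Large Ensembles}

A learner that gives up low regret can do better, but only down to a constant.

\begin{theorem}[Lower Bound for All Learners]\label{thm:lower}
For every $\kappa>0$ there is a constant $C$ such that the following hold for $D\ge C$.
\begin{enumerate}
\item[(a)] If $T\ge C$ and $2\le m\le\infty$, then $\Delta_m(\BB(D))\ge1/e-\kappa$.
\item[(b)] If $\Gamma\ge C$ and $C\max\{\Gamma/\log\Gamma,\ \sigma^2\lambda^2\}\le m\le\infty$, then $\Delta_m(\NN(\sigma,D))\ge1/e-\kappa$.
\end{enumerate}
\end{theorem}

The matching upper bound is a short adaptation of the argument in~\cite{eden}.

\begin{proposition}[Guarantee of \textsc{Priced}]\label{prop:priced}
If $\Gamma\ge1$, then on every instance in $\BB(D)$ or $\NN(\sigma,D)$, \textsc{Priced} satisfies
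\[
\frac{\OPT-G}{bT}\le\frac1e+O(\lambda\eps)+\frac{3bT}{n}.
\]
\end{proposition}

\subsection{Moderate Ensembles}

A finite Gaussian ensemble barely reacts to differences in the means that are much smaller than $s/\lambda$, and the learner can estimate the means to within about $\eps$. The next bound depends on the ratio of these two scales.

\begin{theorem}[Guarantee of \textsc{Shadow}]\label{thm:shadow}
Let $\Gamma\ge1$, let $m$ be finite, and put $\rho=\lambda\eps/s=\lambda\sqrt{m/\Gamma}$. If $\rho\le1$, then on every instance in $\NN(\sigma,D)$,
\begin{enumerate}
\item[(a)] \textsc{Shadow}$(\sqrt\rho)$ has shortfall $O(\sqrt\rho+\lambda s)$;
\item[(b)] \textsc{Shadow}$(0)$ has shortfall $O(D\rho)$.
\end{enumerate}
\end{theorem}

Combining these results gives the limiting values.

\begin{corollary}[The Threshold]\label{cor:main}
Fix $c\in(0,1)$ and let $T\to\infty$ with
\[
D\to\infty,\qquad \Gamma\ge T^{c},\qquad T\ll n/b\le T^{1/c}.
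\]
On $\BB(D)$, for every $m\ge2$, we have $\Delta_m\to1/e$, while the worst-case shortfall of learners with $\E\RR=o(T)$ uniformly over the class tends to $1$. On $\NN(\sigma,D)$, with $m^*=\Gamma/\log T$,
\[
\Delta_m\longrightarrow
\begin{cases}
0&\text{if }\sigma^2\log T\ll m\ll m^*,\\
1/e&\text{if }m\gg m^*.
\end{cases}
\]
If $\sigma$ is fixed and $D\le T^{1/4-c}$, then $\Delta_m\to0$ for all $m\ll m^*$.
\end{corollary}

Wherever the limit is $1/e$, Proposition~\ref{prop:priced} shows that replacing the ensemble by $\OPT$ gives the same limit.

The Gaussian results also cover a learner that trains $k$ models per round. The average of its draws is a sufficient statistic, so we may replace $(\sigma,m)$ by $(\sigma/\sqrt k,m/k)$; the proofs do not need $m$ to be an integer. When the hypotheses hold after this substitution, the threshold is $(k\sigma T/D)^{2/3}/\log T$.

\section{Hard Instances}\label{sec:hard}

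Each construction is a random instance. We bound the shortfall on average, which yields a fixed instance with the same bound.

\subsection{Masked Rounds}\label{sec:mask}

The following device shows a set to two models while hiding it from one. Take $A\subseteq U\subseteq[n]$ and $q\in(0,1)$. For each $i\in A$, draw $z_{t,i}\sim\mathrm{Ber}(q)$ independently and fix it as part of the instance. In a \emph{masked round for $(U,A)$}, a model gives score $0$ outside $U$, and score $1-(1-Z_i)/T$ to $i\in U$. Here $Z_i=z_{t,i}$ for $i\in A$. For $i\in U\setminus A$, the bit $Z_i\sim\mathrm{Ber}(q)$ is drawn independently for each point and each model.

Averaged over $z$, one model's bits on $U$ are independent $\mathrm{Ber}(q)$ variables, whatever $A$ is. In contrast, for $m\ge2$ the ensemble's score $X_{t,i}$ equals $1$ with probability $q$ on $A$, and with probability at most $q^2$ on $U\setminus A$. Consecutive masked rounds with the same $U$ add at most $1/T$ each to the drift.

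\subsection{A Conveyor for Low-Regret Learners}\label{sec:conveyor}

For Theorem~\ref{thm:conveyor}, let $\tau=\lfloor T/(L^2+L)\rfloor$. Fix a set $U$ of $(L+3)b\tau$ points, and let $B_1$ be a uniformly random subset of $U$ of size $b\tau$. Fix disjoint sets $B_2,\dots,B_{L^2+1}$ of size $b\tau$ outside $U$. This uses at most $2bT$ points.
\begin{itemize}
\item The \emph{prelude} consists of $L\tau$ masked rounds for $(U,U\setminus B_1)$, with $q=\tau^{-2/3}$.
\item Then come $L^2$ \emph{stages} of $\tau$ rounds. In stage $l$ the scores are deterministic: $1$ on $B_l$, $1/L$ on $B_{l+1}$, and $0$ elsewhere.
\item Any remaining rounds have all scores zero.
\end{itemize}
The drift is at most $L^2+2$. The ensemble spares $B_1$ in the prelude, and then labels each set while it is worth $1$. A low-regret learner uses up most of $B_1$ in the prelude. It must then label $B_2$ one stage early, and it never catches up.

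\subsection{A Hidden Triangle for All Learners}\label{sec:triangle}

For Theorem~\ref{thm:lower}, fix an integer $L\ge3$ and a block length $\tau$. Let $N=\lfloor T/(L\tau)\rfloor$ and $T'=LN\tau$. The first $T'$ rounds form $L$ \emph{phases}, each with $N$ \emph{blocks} of $\tau$ rounds. All means are zero afterwards.

The \emph{core} consists of $N$ groups of $(L+3)b\tau$ points, so its size is $n_0=(1+3/L)bT'\le2bT$. Each core point $i$ has a group number $k(i)$ and an independent uniform \emph{type} $\omega_i\in[L]$. In phase $l$, the \emph{live} set is $U_l=\{i:\omega_i\ge l\}$, and all other points have mean zero. The \emph{target} of block $k$ of phase $l$ is
\[
A_{l,k}=\{i:\omega_i=l,\ k(i)=k\}.
\]
Targets are pairwise disjoint. We put $q=L^3/\tau$, and steer the ensemble toward the current target in one of two ways.

\paragraph{(a) Bounded noise} Take $\tau=\lfloor T/L\rfloor$, so that $N=1$ for large $T$. Every round of phase $l$ is masked for $(U_l,A_{l,1})$. The drift is at most $L+1$.

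\paragraph{(b) Gaussian noise} Take $\tau=\lfloor\Gamma/L\rfloor$ and $h=\tau D/(4T)$. In block $k$ of phase $l$, set
\[
\mu_{t,i}=\begin{cases}1& i\in A_{l,k},\\ \big(1-h(1+|k-k(i)|)\big)_+& i\in U_l\setminus A_{l,k}.\end{cases}
\]
The means form a tent that moves across the groups, with the target one step above its peak. Between consecutive blocks of a phase, no mean changes by more than $2h$. So the drift is at most $L+2hT/\tau=L+D/2$. The moving tent is what yields the right logarithm: the target effectively competes only with nearby groups, so a step of order $s/\sqrt{\log\Gamma}$ is enough.

\section{Conclusion}

In the regime studied here, regret on the learner's own pool and performance against an ensemble are incompatible worst-case goals under bounded noise. Under known Gaussian noise, one model per round can match ensembles of polynomial size, up to order $(\sigma T/D)^{2/3}/\log T$. Beyond that size, the unavoidable loss is $1/e$ per label.

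\appendix

\section{Analysis}\label{app:proofs}

We begin with three helper lemmas, and then prove the results in the order stated.

\subsection{Helper Lemmas}

Let $\varphi$ and $\tail$ be the standard normal density and upper tail. We use the standard bounds
\begin{equation}\label{eq:gauss}
\varphi(a)\le(1+a_+)\tail(a)\quad(a\in\mathbb R),\qquad
\tail(a+x)\le e^{-ax}\tail(a)\ \text{ and }\ \tail(x)\le e^{-x^2/2}\quad(a,x\ge0).
\end{equation}
Let $\|x\|_{(b)}$ be the sum of the $b$ largest values $|x_i|$. This is a norm, and $|x(S)|\le\|x\|_{(b)}$ whenever $|S|\le b$. If every $x_i$ is centered and $r$-sub-Gaussian, Jensen's inequality gives, for $\theta>0$,
\[
\exp\big(\theta\,\E\|x\|_{(b)}/b\big)\le\frac1b\sum_i\E e^{\theta|x_i|}\le\frac{2n}{b}e^{\theta^2r^2/2}.
\]
Optimizing over $\theta$ yields
\begin{equation}\label{eq:topb}
\E\|x\|_{(b)}\le b\lambda r.
\end{equation}
Note also that $\lambda>1$.

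\begin{lemma}[Estimation Error]\label{lem:est}
Let $\Gamma\ge1$ and $\eta_t=\hat\mu_t-\mu_t$. Each coordinate of $\eta_t-\E\eta_t$ is $\eps$-sub-Gaussian, and $d_t=\|\E\eta_t\|_\infty$ satisfies $\sum_td_t\le4\eps T$. Hence $\sum_t\E\|\eta_t\|_{(b)}\le(4+\lambda)\eps bT$.
\end{lemma}
\begin{proof}
In both classes each centered score is $\sigma$-sub-Gaussian, and $\sigma/\sqrt w\le\eps$. For $t\le w$, the vector $\eta_t$ is deterministic and $d_t\le1$. For $t>w$ we have $d_t\le\sum_{u=t-w+1}^t\|\mu_u-\mu_{u-1}\|_\infty$. So $\sum_td_t\le w+wD\le4\Gamma D=4\eps T$. The last claim follows from~\eqref{eq:topb}.
\end{proof}

\begin{lemma}[Filling the Batch]\label{lem:pad}
Let $V=\sum_t(b-|K_t|)$. The procedure of Sec.~\ref{sec:pad} has
\[
G\ge\E\sum_t\mu_t(K_t)-\frac{3bT}{n}\,\E V.
\]
\end{lemma}
\begin{proof}
Condition on all proposals. Let $Z$ count the proposed points that a random draw has already labeled when they are proposed. There are $V+Z$ draws. Each is uniform on at least $n-bT$ points, of which at most $bT$ are ever proposed. Thus $\E Z\le\frac{bT}{n-bT}(V+\E Z)$, and so $\E Z\le\frac{bT}{n-2bT}V\le\frac{3bT}{n}V$. Each lost proposal costs at most $1$, and the draws have nonnegative gain.
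\end{proof}

\begin{lemma}[Marking]\label{lem:mark}
Fix a round, the ensemble's pool $P$, and a set $A$. Call $i$ \emph{marked} if $X_{t,i}$ is at least a given threshold. Suppose that the number of marked points in $A\cap P$ is binomial with mean $x\ge2b$, and that the expected number of marked points outside $A$ is at most $y$. Then $\E|S_t\setminus A|\le4b/x+y$.
\end{lemma}
\begin{proof}
By Chebyshev's inequality, fewer than $b$ points of $A\cap P$ are marked with probability at most $4/x$. Otherwise, every point of $S_t$ is marked.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:conveyor}}

Use the instance of Sec.~\ref{sec:conveyor}. Expectations include the choice of the instance.

\paragraph{The ensemble} Throughout the prelude, its pool contains at least $2b\tau$ points of $A=U\setminus B_1$. Apply Lemma~\ref{lem:mark} with threshold $1$, $x\ge2b\tau^{1/3}$ and $y=b\tau q^2=b\tau^{-1/3}$. Each round has at most $3b\tau^{-1/3}$ expected picks outside $A$. These picks lie in $B_1$, because only points of $U$ have positive scores. Their total number $W$ satisfies $\E W\le3Lb\tau^{2/3}\le b\tau/L$ for large $T$.

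By induction, stage $l$ begins with $b\tau-W$ points of $B_l$ in the pool. The ensemble labels all of them, and then $W$ points of $B_{l+1}$. Since $L^2\tau\ge(1-1/L)T-L^2$, we get
\begin{equation}\label{eq:convens}
G_m\ge L^2(b\tau-\E W)\ge(1-2/L)bT-L^2b.
\end{equation}

\paragraph{The learner} Let $y_l$ be the number of unlabeled points of $B_l$ after the prelude and the first $l-1$ stages.

Suppose that $z_0$ picks in the prelude fall outside $U$. Some point of $U$ stays unlabeled throughout the prelude, and comparing with it gives $\RR\ge z_0/b-1$. At the end of the prelude, $3b\tau+z_0$ points of $U$ are unlabeled. This set is independent of $B_1$, because the rounds are masked. Therefore
\[
\E y_1=\frac{3b\tau+\E z_0}{L+3}\le\frac{3b\tau}{L}+b(R+1).
\]

We claim that $y_{l+1}\le y_l+2Lb\RR$. This is clear if $y_{l+1}=0$, so assume that some point of $B_{l+1}$ stays unlabeled throughout stage $l$. Let $z$ count the picks of score zero in this stage. Split the stage into the rounds that begin with an unlabeled point in $B_l$, and the remaining rounds.
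\begin{itemize}
\item One point of $B_l$ is available in every round of the first interval, and it has score $1$. So this interval contains at most $b\RR$ picks of score zero.
\item In the second interval every pick has score at most $1/L$. Comparing with the surviving point of $B_{l+1}$ shows that at most $Lb\RR$ picks have score zero.
\end{itemize}
Thus $z\le2Lb\RR$. The learner labels at least $b\tau-y_l-z$ points of $B_{l+1}$ in the stage, so $y_{l+1}\le y_l+z$. This proves the claim.

It follows that $\E y_l\le3b\tau/L+b+3L^3bR$ for all $l\le L^2$. The learner gains at most $Lb\tau$ in the prelude, and at most $y_l+b\tau/L$ in stage $l$. Hence
\[
G\le5Lb\tau+L^2b+3L^5bR\le5bT/L+L^2b+3L^5bR.
\]
Together with~\eqref{eq:convens}, this proves the theorem once $T\ge2L^3$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Use the instances of Sec.~\ref{sec:triangle} with $L\ge\max\{3,16/\kappa\}$, and take $C$ large in terms of $L$. Then the drift is at most $D$, and we may assume that $\tau\ge2L^4$ and $T\ge L$. We may also assume that $T-T'\le T/L$. Indeed, $T-T'<L$ in case (a), while in case (b) we have $T-T'<\Gamma$ and $T\ge\Gamma^{3/2}$. In case (b), $\Gamma/(2L)\le\tau\le\Gamma/L$ and $h=\tau\eps/(4\Gamma)$, so
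\begin{equation}\label{eq:h}
\frac{\eps}{8L}\le h\le\frac{\eps}{4L}.
\end{equation}
The theorem follows from Lemmas~\ref{lem:learner} and~\ref{lem:ens} below. Expectations again include the choice of the instance.

\begin{lemma}[The Learner Cannot Find the Targets]\label{lem:learner}
Every learner has $G\le(1-1/e+5/L)\,bT$.
\end{lemma}
\begin{proof}
Fix a core point $i$ and a phase $l$. Consider the law of the learner's observations up to the end of phase $l$, given $\omega_i=j$, for $j\ge l$. In case (a), it does not depend on $j$. In case (b), it is the same for all $j>l$, and for $j=l<L$ exactly $\tau$ of the Gaussian observations have their mean raised by $h$. By~\eqref{eq:h}, this changes the law by at most $h\sqrt\tau/\sigma\le1/L$ in total variation.

Let $\alpha_{i,l}(j)$ be the probability that $i$ is labeled in phase $l$, given $\omega_i=j$. We have shown that $\alpha_{i,l}(j)=\alpha_{i,l}(L)$ for $j>l$, and that $\alpha_{i,l}(l)\le\alpha_{i,l}(L)+1/L$. Put $x_l=\sum_i\alpha_{i,l}(L)$. Each point is labeled at most once, so $\sum_lx_l\le n_0$.

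Let $f_l=(L-l+1)/L$. The expected number of live points labeled in phase $l$ is
\[
\frac1L\sum_i\sum_{j\ge l}\alpha_{i,l}(j)\le f_lx_l+\frac{n_0}{L^2},
\]
and it is also at most $bT/L$. For $a,x\ge0$ and $f>0$ we have
\[
\min\{a,fx\}\le a\Big(1-\frac1{ef}\Big)_++\frac xe.
\]
This is immediate if $ef\le1$, and otherwise the right side is a convex combination of $a$ and $fx$. Summing over the phases gives
\[
G\le\frac{bT}{L}\sum_{l=1}^L\Big(1-\frac1{ef_l}\Big)_++\frac{n_0}{e}+\frac{n_0}{L}.
\]
The function $(1-1/(ef))_+$ is nondecreasing on $(0,1]$, takes values in $[0,1]$, and has integral $1-2/e$. So the first term is at most $(1-2/e+1/L)bT$. Finally, use $n_0\le(1+3/L)bT\le2bT$.
\end{proof}

\begin{lemma}[The Ensemble Follows the Targets]\label{lem:ens}
$G_m\ge(1-11/L)\,bT$.
\end{lemma}
\begin{proof}
Consider the first $T'$ rounds. A pick is \emph{wrong} if it lies outside the current target. A round is \emph{stocked} if it begins with at least $b\tau/L$ points of the current target in the pool. Let $W$ count all wrong picks, and let $W_0$ count those in stocked rounds.

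\emph{Step 1: stocked rounds.} Condition on the types and on the ensemble's past. We show that a stocked round has at most $6b/L^2$ expected wrong picks. In case (b) with $m=\infty$ there are none, since only target points have mean $1$. In the other cases we choose a threshold that marks each target point independently with probability $q$. Then $x\ge qb\tau/L=bL^2$ in Lemma~\ref{lem:mark}, and it suffices to show that we can take $y=2b/L^2$.

In case (a), use the threshold $1$. The expected number of marked points outside the target is at most $(L+3)b\tau q^2=(L+3)L^6b/\tau$. This is at most $2b/L^2$ for large $T$.

In case (b), use the threshold $1+sa$, where $\tail(a)=q$. For large $\Gamma$, \eqref{eq:gauss} gives
\[
\tail(\sqrt{\log\Gamma})\ge\frac{\Gamma^{-1/2}}{\sqrt{2\pi}\,(1+\sqrt{\log\Gamma})}\ge\frac{2L^4}{\Gamma}\ge q,
\]
so $a\ge\sqrt{\log\Gamma}$. By~\eqref{eq:h},
\[
\xi:=\frac{ah}{s}\ge\frac1{8L}\sqrt{\frac{m\log\Gamma}{\Gamma}}\ge\frac{\sqrt C}{8L}.
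\]
Consider a point outside the target that has positive mean and lies at distance $j\ge0$ from the current group. It is marked with probability $\tail(a+(1+j)h/s)\le qe^{-(1+j)\xi}$. There are at most $2(L+3)b\tau$ points at each distance. So these points contribute at most $2(L+3)L^3b/(e^\xi-1)\le b/L^2$ marks in expectation, for large $C$.

A point of mean zero is marked with probability at most $e^{-m/(2\sigma^2)}\le(b/2n)^C$. These points contribute at most $n(b/2n)^C\le6^{1-C}b\le b/L^2$. This completes the step, and shows that $\E W_0\le6bT/L^2$.

\emph{Step 2: the other rounds.} Wrong picks can deplete later targets and so cause more wrong picks. We show that this feedback is a contraction. For a block $B$ with target $A_B$, let $p_B$ count the points of $A_B$ picked before $B$, and set
\[
u_B=\big((1+2/L)b\tau-|A_B|\big)_+,\qquad x_B=p_B+u_B.
\]
The targets are disjoint, so $\sum_Bp_B\le W$. The size $|A_B|$ is binomial with mean $(1+3/L)b\tau\le2b\tau$, so $\E u_B\le\sqrt{2b\tau}$. Hence $u=\sum_Bu_B$ satisfies $\E u\le bT\sqrt{2/\tau}\le bT/L^2$.

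After $r$ rounds of $B$, where $0\le r<\tau$, at least $(1+2/L)b\tau-x_B-rb$ target points remain. The next round is therefore stocked unless $r>(1+1/L)\tau-x_B/b$. So the number of unstocked rounds in $B$ is at most
\[
\min\Big\{\tau,\Big(\frac{x_B}{b}-\frac\tau L\Big)_+\Big\}\le\frac{L}{L+1}\cdot\frac{x_B}{b}.
\]
Summing over blocks gives $W\le W_0+\frac{L}{L+1}(W+u)$, that is, $W\le(L+1)W_0+Lu$. Thus $\E W\le9bT/L$.

Every pick that is not wrong has mean at least $1-1/T$. So $G_m\ge bT'-\E W-b\ge(1-11/L)bT$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:priced}}

We follow~\cite{eden}, with weights in place of unit values. Condition on $g_1,\dots,g_T$, which are independent of the prices. A buyer's \emph{utility} is $v_{t,j}-\pi_j$ if it proposes $j$, and zero if it proposes nothing. A point's \emph{revenue} is its price if it is ever proposed, and zero otherwise. All of these are nonnegative, and they sum to $\sum_tv_t(K_t)$.

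Let $O_1,\dots,O_T$ attain $\OPT$, and pair the points of $O_t$ with the buyers of round $t$. Take one pair, with point $i$, and fix all prices except $\pi_i$. Let $u^*\ge0$ be the buyer's utility in the run with $i$ deleted. By induction over the buyers, the available set in the true run always contains the available set in that run. So the true utility is at least $u^*$.

The two runs agree until $i$ is proposed. Hence, if $\pi_i<x:=v_{t,i}-u^*$, then $i$ is proposed by this buyer or an earlier one. Since $x\le1$, the expected revenue of $i$ is at least $\E[\pi_i\ind\{\pi_i<x\}]=(x-1/e)_+$. The pair therefore contributes at least $v_{t,i}-1/e$ in expectation, and
\[
\E\sum_tv_t(K_t)\ge\E\sum_tv_t(O_t)-bT/e.
\]
Clipping does not increase any error $|\eta_{t,i}|$. Replacing $v_t$ by $\mu_t$ on both sides thus costs at most $2\sum_t\E\|\eta_t\|_{(b)}$. Lemmas~\ref{lem:est} and~\ref{lem:pad}, with $V\le bT$, finish the proof. \qed

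\subsection{Proof of Theorem~\ref{thm:shadow}}

Couple the ensemble to \textsc{Shadow} by setting $X_t=\mu_t+s\zeta_t$, so that $Y_t=X_t+\eta_t$. The pool $P_t$ depends only on $\zeta_1,\dots,\zeta_{t-1}$. Hence $P_t$, $\zeta_t$ and $\eta_t$ are independent. Define
\[
S'_t=\Top(Y_t,P_t),\qquad\beta_t=|S_t\setminus S'_t|=|S'_t\setminus S_t|.
\]
We measure disagreement on the ensemble's pool because the simulation's pool is correlated with the estimation errors.

\begin{lemma}[Stability of One Round]\label{lem:stable}
$\E\beta_t=O\big(b\lambda(d_t+\eps)/s\big)$. Consequently, $\sum_t\E\beta_t=O(\rho bT)$.
\end{lemma}
\begin{proof}
Condition on $P=P_t$ and drop the index $t$. Put $r=(d+\eps)/s$. Since $\beta\le b$, we may assume that $\lambda r\le1$.

Let $\theta$ be the midpoint of the $b$th and $(b+1)$st largest values of $X$ on $P$, and let $S''=\{j\in P:Y_j>\theta\}$. One of $S'$ and $S''$ contains the other, so $\beta\le|S\,\triangle\,S''|$. Every $j\in S\,\triangle\,S''$ has $|X_j-\theta|\le|\eta_j|$.

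Let $M_j$ be the $b$th largest value of $X$ on $P\setminus\{j\}$. By the choice of $\theta$, we have $|X_j-M_j|\le2|X_j-\theta|$. Therefore
\[
\beta\le\sum_{j\in P}\ind\{|\zeta_j-a_j|\le u_j\},\qquad
a_j=\frac{M_j-\mu_j}{s},\quad u_j=\frac{2|\eta_j|}{s}.
\]
For each $j$, the variables $\zeta_j$, $a_j$ and $u_j$ are independent. Also $\sum_j\E\tail(a_j)=\sum_j\Pr(j\in S)=b$.

For a standard normal $z$, any real $a$ and any $u\ge0$, we have
\[
\Pr(|z-a|\le u)\le2ue^{\lambda u}\big((1+\lambda)\tail(a)+\varphi(\lambda)\big).
\]
For $|a|\le\lambda$, this follows from $\varphi(a+x)\le\varphi(a)e^{\lambda|x|}$ and~\eqref{eq:gauss}. For $|a|>\lambda$, the probability is at most its value at $a=\lambda$, which is at most $2ue^{\lambda u}\varphi(\lambda)$. Since $n\varphi(\lambda)\le b$, we obtain
\[
\E\beta\le2(\lambda+2)\,b\,\max_j\E\big[u_je^{\lambda u_j}\big].
\]
Each $\eta_j$ is Gaussian, possibly degenerate, with mean at most $d$ in absolute value and standard deviation at most $\eps$. So $u_j$ is stochastically dominated by $2r(1+|z|)$. As $\lambda r\le1$, this gives $\E[u_je^{\lambda u_j}]=O(r)$, which proves the first claim. The second follows from Lemma~\ref{lem:est}.
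\end{proof}

Let $H_t=P_t\setminus Q_t$ be the set of points that the ensemble still has and the simulation has used. Let $\gamma_t=|S_t\cap H_t|$ count those that the ensemble labels in round $t$.

\begin{lemma}[Skips Absorb Errors]\label{lem:skip}
For every $t\le T$,
\[
\E|H_{t+1}|+\delta\sum_{u\le t}\E\gamma_u\le\sum_{u\le t}\E\beta_u.
\]
\end{lemma}
\begin{proof}
We have $H_1=\emptyset$ and
\[
|H_{t+1}|=|H_t|-\gamma_t+|(K_t\cap P_t)\setminus S_t|.
\]
On a skip, the last term is zero. We claim that it is at most $\gamma_t+\beta_t$ otherwise. This is clear if $K_t\cap P_t\subseteq S'_t$.

If not, some point of $K_t$ comes after all of $S'_t$ in the order given by $Y_t$. Then $S'_t\cap Q_t\subseteq K_t$. So every point of $S_t\setminus K_t$ lies in $H_t$ or outside $S'_t$, and
\[
|K_t\setminus S_t|=|S_t\setminus K_t|\le\gamma_t+\beta_t.
\]
This proves the claim. The skip in round $t$ is independent of $\gamma_t$, so $\E|H_{t+1}|\le\E|H_t|+\E\beta_t-\delta\,\E\gamma_t$. Summing over rounds proves the lemma.
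\end{proof}

\paragraph{Part (a)} In a round without a skip, extend $S_t\cap Q_t$ to a $b$-subset $\tilde S$ of $Q_t$. Then $Y_t(K_t)\ge Y_t(\tilde S)$ and $\mu_t(\tilde S)\ge\mu_t(S_t)-\gamma_t$. Hence
\[
\mu_t(S_t)-\mu_t(K_t)\le\gamma_t+2\|\eta_t+s\zeta_t\|_{(b)}.
\]
A skip costs at most $b$. Also $\E V=\delta bT$, so filling the batches costs at most $\delta bT$ by Lemma~\ref{lem:pad}. Lemmas~\ref{lem:stable} and~\ref{lem:skip} give $\sum_t\E\gamma_t=O(\rho bT/\delta)$. With Lemma~\ref{lem:est} and~\eqref{eq:topb}, the shortfall is at most
\[
2\delta+O(\rho/\delta)+2\lambda s+2(4+\lambda)\eps.
\]
Since $\lambda\eps=\rho s\le\rho\le1$, the choice $\delta=\sqrt\rho$ proves (a).

\paragraph{Part (b)} With $\delta=0$ we have $J_t=K_t$ and $|P_t|=|Q_t|$. The vector $y_t=\sum_{u\le t}(\ind_{S_u}-\ind_{K_u})$ has $\|y_t\|_1=2|H_{t+1}|$. By Lemmas~\ref{lem:stable} and~\ref{lem:skip}, $\E\|y_t\|_1=O(\rho bT)$. Summation by parts gives
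\[
G_m-G=\E\langle\mu_T,y_T\rangle-\sum_{t<T}\E\langle\mu_{t+1}-\mu_t,y_t\rangle\le(1+D)\max_t\E\|y_t\|_1=O(D\rho bT).
\]
This proves (b). \qed

\subsection{Proof of Corollary~\ref{cor:main}}

In this regime, both $\lambda^2$ and $\log\Gamma$ are of order $\log T$. Moreover, $\lambda\eps\to0$ and $bT/n\to0$. Proposition~\ref{prop:priced} therefore gives $\limsup\Delta_m\le1/e$ for both classes. Theorem~\ref{thm:lower} gives the matching lower bounds; for part (b), note that $m^*\gg\sigma^2\lambda^2$. The claim about low-regret learners is Theorem~\ref{thm:conveyor}, applied for each fixed $L$.

Next, $\rho^2$ is of order $m/m^*$, and $(\lambda s)^2$ is of order $\sigma^2(\log T)/m$. So Theorem~\ref{thm:shadow}(a) gives $\Delta_m\to0$ in the stated range. For the last claim, only $m\le\log^2T$ remains. There $D\rho$ is at most a constant times $D^{4/3}T^{-1/3}\log^{3/2}T$, which tends to $0$, and Theorem~\ref{thm:shadow}(b) applies. \qed

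\section{Discussion of Limitations \& Future Work}

Our lower bounds are worst-case statements. They do not contradict the regret bounds or the experiments of~\cite{baykal}. Our upper bounds need scores that do not depend on the labeled set. \textsc{Shadow} also needs the noise law and the size of the ensemble that it competes with. Theorem~\ref{thm:lower}(a) shows that some assumption on the noise beyond boundedness is necessary.

We have not determined the shortfall in the critical window $m\asymp m^*$, or for ensembles with $m=O(\sigma^2\log T)$ when the drift is of order $T^{1/4}$ or more. The exact constant is also open when the drift is bounded, and when a constant fraction of the pool must be labeled.

\end{document}
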